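\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}(#1\Vert #2)}

\title{Matryoshka Policy Gradient:\\ A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ged and Han Veiga on \textit{Matryoshka Policy Gradient} (MPG) says that, in fixed-horizon entropy-regularized reinforcement learning, gradient ascent over log-linear policies finds the optimal policy whenever the model can represent it.
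We give a short, self-contained proof, which consists in summing one inequality for the distance to an optimal parameter.
It applies to arbitrary measurable state and action spaces and to arbitrary bounded features.
It also gives a sharp range of learning rates, independent of the horizon, and a geometric rate of convergence.
Two examples delimit the result: the original condition on the learning rate needs a correction at high temperature, and the extension of the theorem to non-realizable models is false.
\end{abstract}

\noindent\textbf{Keywords:} policy gradient, entropy regularization, log-linear policies, global convergence, quasi-Fej\'er monotonicity

\section{Introduction}

Policy Gradient (PG) methods \citep{Williams92,Sutton99} train a Reinforcement Learning (RL) agent by gradient ascent on its expected return.
Their global analysis meets two obstacles for softmax policies.
The objective is not concave, and its gradient can tend to zero at infinity, far from any optimal policy.
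An entropy penalty does not remove the second obstacle: with finitely many actions the penalty is bounded, so improving the objective does not confine the parameters.

\citet{GV24}, henceforth GV, studied this problem for a fixed horizon $n$.
Their algorithm, MPG, has one block of parameters for each number $i$ of remaining steps, and trains all the blocks simultaneously.
Their main theorem (Theorem 2 of GV\footnote{Statement numbers refer to the arXiv version.}) asserts that MPG with exact gradients converges to the optimal policy if that policy is \textit{realizable}, that is, if it belongs to the log-linear model.
States and actions may range over unbounded continuous sets.
The purpose of this paper is to prove that theorem by elementary means.

\paragraph{Contributions.}
Let $\tau$ be the temperature and $\Vert\psi\Vert$ the supremum norm of the features.
\begin{enumerate}[label=(\roman*)]
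\item We prove global convergence in the realizable case for every learning rate $\eta<2\tau/\Vert\psi\Vert^2$ (Theorem \ref{thm:main}).
The topological and non-degeneracy assumptions of GV are not needed.
A few more lines give a geometric rate (Corollary \ref{cor:rate}).
\item We show that the constant $2$ cannot be increased (Proposition \ref{prop:sharp}).
Our range of learning rates contains the one printed in GV whenever $\tau\leq 4n^2$.
For each $\tau>4n^2$ the printed statement fails, because of a dropped factor $\tau$.
Once this factor is restored, our range contains theirs at all temperatures.
\item We give a three-action counterexample to Theorem 3 of GV, which claims global convergence without realizability (Proposition \ref{prop:nonrealizable}).
This is why we prove the realizable statement only.
\end{enumerate}

\paragraph{Comparison with earlier results and proofs.}
The only earlier proof of the theorem that we know is that of GV, and it has four stages.
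A bound on the Hessian shows that the objective converges.
Prohorov's theorem provides weak limit points of the policies.
An argument by contradiction on the supports of these limits bounds the parameters.
Finally, Mercer's theorem and reproducing kernel Hilbert spaces identify the critical points.
We use none of these stages.
From GV we keep the idea of an induction on the horizon and the expression of the optimality gap as a sum of relative entropies, which we reprove (Proposition \ref{prop:gap}).

Neighbouring results mostly rest on gradient domination.
This is the case for tabular discounted problems in \citet{Mei20}, and for tabular fixed-horizon problems without regularization in \citet{Klein24}.
On general spaces, \citet{Chen26} obtain a linear rate for the discounted, entropy-regularized gradient flow with log-linear policies.
They combine a non-uniform Polyak--{\L}ojasiewicz inequality with conditions on the features that make the penalty radially unbounded, and they assume that the $Q$-function of \emph{every} softmax policy is realizable.
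These results do not contain the theorem of GV.

Our argument is closest to the analysis of one-step problems.
For tabular bandits, \citet{Mei20} observed that the regularized update contracts the centered error in the logits.
For an exponential family, the gradient of the relative entropy to a fixed member is the Fisher matrix times the parameter error, and \citet{Bohara25} deduce from this that a gradient step brings the parameter closer to its target.
The case $n=1$ of our proof is essentially this computation.
Allowing a squared distance to increase by summable errors is also classical, under the name of quasi-Fej\'er monotonicity \citep{RS71,Combettes01}.

What we add is a way to pass from one horizon to the next.
There is an apparent circularity here.
A block with a long horizon receives a correct signal only when the shorter ones have converged, while the shorter ones learn only at states to which the longer ones lead.
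We avoid it by measuring every error under the \emph{current} policy:
\begin{enumerate}[label=\roman*)]
\item An update decreases the squared distance from block $i$ to its target by a variance term, up to an error caused by the blocks $j<i$ (Lemma \ref{lem:step}).
\item If the blocks $j<i$ are bounded, this error is at most a constant times their own variance terms (Lemma \ref{lem:split}).
\item Summing over time shows, for $i=1,\ldots,n$ in turn, that block $i$ is bounded and that its variance terms are summable. Convergence follows.
\end{enumerate}
A state that is rarely visited is learned slowly, but it contributes correspondingly little to the error.
The induction therefore needs no lower bound on visitation probabilities.

\section{Entropy-regularized RL with a fixed horizon}

We recall the framework of GV and keep their notation.

\subsection{Definitions}

\paragraph{Environment.}
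The state space $\cS$ and the action space $\cA$ are measurable spaces.
We are given a transition kernel $p(s,a,\mathrm{d}s')$, a bounded measurable mean reward $r(a,s)$, an initial law $\nu$, a horizon $n\geq1$ and a temperature $\tau>0$.
We also fix a Markov kernel $\overline{\pi}$ from $\cS$ to $\cA$, called the baseline policy.

\paragraph{Policies.}
A policy is a tuple $\pi=(\pi^{(1)},\ldots,\pi^{(n)})$ of Markov kernels from $\cS$ to $\cA$, where $\pi^{(i)}$ is used when $i$ steps remain.
It defines a law $\PP_\pi$ on trajectories through
\[
S_0\sim\nu,\qquad A_k\sim\pi^{(n-k)}(\cdot|S_k),\qquad S_{k+1}\sim p(S_k,A_k,\cdot),\qquad 0\leq k<n.
\]
For two kernels $\mu,\mu'$, the relative entropy of $\mu(\cdot|s)$ with respect to $\mu'(\cdot|s)$ is written $\DKL{\mu}{\mu'}(s)$, and $\frac{\mu}{\mu'}(a|s)$ stands for the corresponding density.

\subsection{The objective and its maximizer}

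The agent maximizes
\begin{align}\label{eq:J}
J_n(\pi):=\sum_{i=1}^n\EE_\pi\Big[r(A_{n-i},S_{n-i})-\tau\DKL{\pi^{(i)}}{\overline{\pi}}(S_{n-i})\Big].
\end{align}
Starting from $V_*^{(0)}=0$, define for $i=1,\ldots,n$ the bounded functions
\[
Q_*^{(i)}(a,s):=r(a,s)+\int_\cS V_*^{(i-1)}(s')\,p(s,a,\mathrm{d}s'),\qquad
V_*^{(i)}(s):=\tau\log\int_\cA e^{Q_*^{(i)}(a,s)/\tau}\,\overline{\pi}(\mathrm{d}a|s),
\]
and set $\pi_*^{(i)}(\mathrm{d}a|s):=e^{(Q_*^{(i)}(a,s)-V_*^{(i)}(s))/\tau}\,\overline{\pi}(\mathrm{d}a|s)$.
The following standard identity shows that $\pi_*$ is optimal.

\begin{prop}\label{prop:gap}
Every policy $\pi$ satisfies
\[
J_n(\pi_*)-J_n(\pi)=\tau\sum_{i=1}^n\EE_\pi\Big[\DKL{\pi^{(i)}}{\pi_*^{(i)}}(S_{n-i})\Big].
\]
\end{prop}

\section{Matryoshka Policy Gradient}

\subsection{Parametrization and update}

Write $|\cdot|$ for the Euclidean norm.
Let $\psi^{(i)}:\cA\times\cS\to\RR^{P_i}$ be measurable feature maps, with $\Vert\psi\Vert:=\sup_{i,a,s}|\psi^{(i)}(a,s)|\in(0,\infty)$, and let $P:=P_1+\cdots+P_n$.
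A parameter $\theta=(\theta^{(1)},\ldots,\theta^{(n)})\in\RR^P$ encodes the policy
\[
\pi_\theta^{(i)}(\mathrm{d}a|s)\ \propto\ \exp\big(\theta^{(i)}\cdot\psi^{(i)}(a,s)/\tau\big)\,\overline{\pi}(\mathrm{d}a|s).
\]
With exact gradients, MPG is the iteration
\begin{align}\label{eq:mpg}
\theta_{t+1}=\theta_t+\eta\nabla_\theta J_n(\pi_t),\qquad\text{where }\pi_t:=\pi_{\theta_t}.
\end{align}

\subsection{Global convergence under realizability}

As in GV, convergence of policies means almost everywhere convergence of their densities at reachable states.
Thus $\pi_t\to\pi_*$ means that
\begin{align}\label{eq:cvg}
\frac{\pi_t^{(i)}}{\pi_*^{(i)}}(A_{n-i}|S_{n-i})\underset{t\to\infty}{\longrightarrow}1
\qquad\PP_{\pi_*}\text{-almost surely, for }i=1,\ldots,n.
\end{align}
The one structural assumption is the following.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} \textbf{Realizability.} Some $\theta_*\in\RR^P$ satisfies $\pi_{\theta_*}=\pi_*$.
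\end{enumerate}

\begin{thm}\label{thm:main}
Assume \ref{A1} and let $0<\eta<2\tau/\Vert\psi\Vert^2$.
For every $\theta_0\in\RR^P$, the sequence \eqref{eq:mpg} is bounded and $\pi_t\to\pi_*$ in the sense of \eqref{eq:cvg}.
Moreover, $J_n(\pi_t)\to J_n(\pi_*)$ and $\nabla_\theta J_n(\pi_t)\to0$.
\end{thm}

GV leave the rate of convergence open.
The same inequalities give it.

\begin{cor}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, there exist $\theta_\infty\in\RR^P$, $C<\infty$ and $q\in(0,1)$ such that
\[
|\theta_t-\theta_\infty|+J_n(\pi_*)-J_n(\pi_t)\leq Cq^t\qquad\text{for all }t\geq0.
\]
\end{cor}

\paragraph{Idea of the proof: from bandits to longer horizons.}
Take a single state and $n=\tau=\Vert\psi\Vert=1$.
Let $u_t=\theta_t-\theta_*$ and let $F_t$ be the covariance matrix of $\psi$ under $\pi_t$.
The update reads $u_{t+1}=(I-\eta F_t)u_t$.
The eigenvalues of $F_t$ lie in $[0,1]$, so
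\[
|u_{t+1}|^2\leq|u_t|^2-\eta(2-\eta)\,\mathrm{Var}_{\pi_t}[u_t\cdot\psi].
\]
This single line bounds the parameters and shows that the variances of $\log(\pi_t/\pi_*)$ are summable.
When $n>1$, the gradient in block $i$ has one more term, which comes from the relative entropies $\DKL{\pi_t^{(j)}}{\pi_*^{(j)}}$, $j<i$, incurred later in the episode.
The mean square of this term is controlled by the variances of the blocks $j<i$, which have already been summed.
The complete proof is in Appendix \ref{app:main}.

\subsection{The range of learning rates}

Theorem 2 of GV is stated for $\eta<2/L(\theta_0)$, where
\[
L(\theta_0)=4(n^2+n^3)\Big(2+\frac P\tau\Big)\frac{\Vert\psi\Vert^2}{\tau^2}\big(J_n(\pi_*)-J_n(\pi_{\theta_0})+3^n\Vert r\Vert_\infty\big)+4n^2\frac{\Vert\psi\Vert^2}{\tau^2}.
\]
If $\tau\leq4n^2$, the last term alone is at least $\Vert\psi\Vert^2/\tau$, so Theorem \ref{thm:main} contains their statement as printed.
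For larger $\tau$, the printed statement needs a correction.

\begin{prop}\label{prop:sharp}
Let $n\geq1$ and $\tau>0$.
Take a single state, $\cA=\{-1,1\}$, $\overline{\pi}$ uniform, $r=0$ and $\psi^{(i)}(a)=a$, so that $\Vert\psi\Vert=1$ and \ref{A1} holds with $\theta_*=0$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta>2\tau$, then $\pi_t\not\to\pi_*$ unless $\theta_0^{(1)}$ belongs to a certain countable set.
\item If $\tau>4n^2$, there exist $\theta_0$ and $\eta\in(0,2/L(\theta_0))$ for which $\pi_t\not\to\pi_*$.
\end{enumerate}
\end{prop}

The cause is a minor slip.
In the proof of Theorem 1 of GV, the additional terms in the diagonal blocks of the Hessian lack the prefactor $\tau$ of the gradient.
Restoring it turns the last term of $L(\theta_0)$ into $4n^2\Vert\psi\Vert^2/\tau$.
The corrected condition implies $\eta<\tau/(2n^2\Vert\psi\Vert^2)$, which Theorem \ref{thm:main} covers for every $\tau$.

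\subsection{Failure of global convergence without realizability}

Theorem 3 of GV claims that, even without \ref{A1}, the model contains a unique best policy and MPG converges to it.
Both claims fail for a bandit that satisfies their standing assumptions.

\begin{prop}\label{prop:nonrealizable}
Take a single state, $n=\tau=1$, $\cA=\{-1,0,1\}$, $\overline{\pi}$ uniform and $\psi(a)=a$.
\begin{enumerate}[label=(\roman*)]
\item If $r(a)=6a^2$, at least two distinct policies maximize $J_1$ over the model.
\item If $r(a)=6a^2+a$, there exists $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all $\theta_0\leq-2$,
\[
J_1(\pi_t)\leq\max_{\theta\in\RR}J_1(\pi_\theta)-1\qquad\text{for all }t\geq0.
\]
\end{enumerate}
\end{prop}

The argument of GV applies a Pythagorean identity to the minimization of $\DKL{\pi_\theta}{\pi_*}$ over an exponential family.
That identity holds for the minimization of $\DKL{\pi_*}{\pi_\theta}$, but not in general with the arguments in the other order.

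\section{Conclusion}

In the realizable case, MPG can be analyzed through the distance to an optimal parameter, one block at a time.
The progress made at short horizons bounds the error that they cause at longer ones.
Boundedness and optimality then follow from the same sum, with no need to show that the objective increases or to classify its critical points.

\paragraph{Limitations.}
(a) Like GV, we treat exact gradients only.
(b) The constants in Corollary \ref{cor:rate} depend on the problem, on $\eta$ and on $\theta_0$, and our bounds on them deteriorate very quickly with $n$.
(c) The induction requires that different horizons share no parameters, so it does not apply to stationary policies.

\appendix

\section*{Appendix}

Appendix \ref{app:proofs} contains all the proofs; that of Theorem \ref{thm:main} uses only \ref{app:gap} and \ref{app:main}.
Appendix \ref{app:assumptions} records where each assumption enters.

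\section{Proofs}\label{app:proofs}

\subsection{On the optimality gap}\label{app:gap}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:gap}}]
The function $\tau\log(\pi_*^{(i)}/\overline{\pi})=Q_*^{(i)}-V_*^{(i)}$ is bounded, so
\[
\tau\DKL{\pi^{(i)}}{\overline{\pi}}(s)=\tau\DKL{\pi^{(i)}}{\pi_*^{(i)}}(s)+\int_\cA Q_*^{(i)}(a,s)\,\pi^{(i)}(\mathrm{d}a|s)-V_*^{(i)}(s).
\]
By the definition of $Q_*^{(i)}$, the $i$-th term of \eqref{eq:J} is therefore
\[
\EE_\pi\Big[V_*^{(i)}(S_{n-i})-V_*^{(i-1)}(S_{n-i+1})-\tau\DKL{\pi^{(i)}}{\pi_*^{(i)}}(S_{n-i})\Big].
\]
When we sum over $i$, the value functions telescope to $\int V_*^{(n)}\mathrm{d}\nu$.
Taking $\pi=\pi_*$ identifies this number with $J_n(\pi_*)$.
\end{proof}

\subsection{Global convergence of MPG}\label{app:main}

Replace $(r,\psi,\theta,\eta,\tau)$ by $(r/\tau,\ \psi/\Vert\psi\Vert,\ \Vert\psi\Vert\theta/\tau,\ \eta\Vert\psi\Vert^2/\tau,\ 1)$.
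This divides $J_n$ by $\tau$ and preserves both the policies and the recursion \eqref{eq:mpg}.
In this subsection and the next, we may thus assume that
\[
\tau=\Vert\psi\Vert=1,\qquad 0<\eta<2,\qquad \delta:=1-\eta/2>0.
\]

Write $\EE_\theta$ and $\EE_*$ for expectations under $\pi_\theta$ and $\pi_*$.
Let $\cH_i$ be the $\sigma$-field generated by $S_0,A_0,\ldots,S_{n-i}$, that is, by the history just before $\pi^{(i)}$ acts.
For a function of $(A_{n-i},S_{n-i})$, conditioning on $\cH_i$ amounts to integrating out the action.
Given $\theta$, put $u:=\theta-\theta_*$, $\Psi_i:=\psi^{(i)}(A_{n-i},S_{n-i})$ and
\begin{align*}
\ell_i&:=\log\frac{\pi_\theta^{(i)}}{\pi_*^{(i)}}(A_{n-i}|S_{n-i}),
& D_i&:=\EE_\theta[\ell_i|\cH_i]=\DKL{\pi_\theta^{(i)}}{\pi_*^{(i)}}(S_{n-i})\geq0,\\
Z_i&:=\Psi_i-\EE_\theta[\Psi_i|\cH_i],
& X_i&:=u^{(i)}\cdot Z_i.
\end{align*}
Note that $\EE_\theta|Z_i|^2\leq\EE_\theta|\Psi_i|^2\leq1$.
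Assumption \ref{A1} gives
\begin{align}\label{eq:ell}
\ell_i=u^{(i)}\cdot\Psi_i-\log\EE_*\big[e^{u^{(i)}\cdot\Psi_i}\big|\cH_i\big].
\end{align}
Hence, with $\ell:=\ell_1+\cdots+\ell_n$, we have
\begin{align}\label{eq:density}
\frac{\mathrm{d}\PP_{\pi_\theta}}{\mathrm{d}\PP_{\pi_*}}=e^{\ell},\qquad
|\ell|\leq2\sum_{i=1}^n|u^{(i)}|,\qquad
\nabla_{\theta^{(i)}}\ell=Z_i.
\end{align}

The first lemma bounds the conditional mean of $\ell_i$ by its fluctuation.

\begin{lem}\label{lem:split}
We have $\ell_i=X_i+D_i$ and $\EE_\theta[D_i^2]\leq e^{4|u^{(i)}|}\,\EE_\theta[X_i^2]$.
\end{lem}

\begin{proof}
Subtracting from \eqref{eq:ell} its conditional mean gives $\ell_i-D_i=X_i$.
Since $\EE_\theta[e^{-\ell_i}|\cH_i]=1$, it follows that $e^{D_i}=\EE_\theta[e^{-X_i}|\cH_i]$.
As $|X_i|\leq2|u^{(i)}|$, we get
\[
0\leq D_i\leq e^{D_i}-1=\EE_\theta\big[e^{-X_i}-1\big|\cH_i\big]\leq e^{2|u^{(i)}|}\,\EE_\theta\big[|X_i|\,\big|\cH_i\big].
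\]
Square, take expectations and apply Jensen's inequality.
\end{proof}

The second lemma describes one step of MPG.

\begin{lem}\label{lem:step}
Let $g_i:=-\nabla_{\theta^{(i)}}J_n(\pi_\theta)$ and $Y_i:=\sum_{j<i}D_j$.
Then
\begin{gather}
g_i=\EE_\theta[(X_i+Y_i)Z_i],\qquad |g_i|^2\leq\EE_\theta[(X_i+Y_i)^2],\label{eq:grad}\\
|u^{(i)}-\eta g_i|^2+\eta\delta\,\EE_\theta[X_i^2]\leq|u^{(i)}|^2+\frac\eta\delta\,\EE_\theta[Y_i^2].\label{eq:step}
\end{gather}
\end{lem}

\begin{proof}
By Proposition \ref{prop:gap} and \eqref{eq:density}, $J_n(\pi_*)-J_n(\pi_\theta)=\EE_\theta[\ell]=\EE_*[\ell e^\ell]$.
For $\theta$ in a bounded set, $\ell$ and its gradient are uniformly bounded, so we may differentiate under $\EE_*$.
Since $\EE_\theta[Z_i]=0$, this gives
\[
g_i=\EE_\theta[(\ell+1)Z_i]=\sum_{j=1}^n\EE_\theta[(X_j+D_j)Z_i].
\]
The terms $X_j$ with $j>i$ and $D_j$ with $j\geq i$ contribute nothing, because they are $\cH_i$-measurable and $\EE_\theta[Z_i|\cH_i]=0$.
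Neither do the terms $X_j$ with $j<i$, because $Z_i$ is then $\cH_j$-measurable and $\EE_\theta[X_j|\cH_j]=0$.
This proves the formula for $g_i$, and the bound in \eqref{eq:grad} follows by Cauchy--Schwarz.

In particular $u^{(i)}\cdot g_i=\EE_\theta[X_i(X_i+Y_i)]$, and expanding the square yields
\begin{align*}
|u^{(i)}-\eta g_i|^2-|u^{(i)}|^2
&\leq\eta\,\EE_\theta\big[-2X_i(X_i+Y_i)+\eta(X_i+Y_i)^2\big]\\
&=\eta\,\EE_\theta\big[-2\delta X_i^2+2(\eta-1)X_iY_i+\eta Y_i^2\big].
\end{align*}
To obtain \eqref{eq:step}, use $2(\eta-1)X_iY_i\leq\delta X_i^2+(\eta-1)^2Y_i^2/\delta$ and $(\eta-1)^2+\eta\delta=1-\eta\delta\leq1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
A subscript $t$ indicates that a quantity is evaluated at $\theta=\theta_t$.
We show by induction on $i$ that
\begin{align}\label{eq:induction}
\sup_{t\geq0}|u_t^{(i)}|<\infty,\qquad
\sum_{t\geq0}\EE_t[X_{i,t}^2]<\infty,\qquad
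\sum_{t\geq0}\EE_t[D_{i,t}^2]<\infty.
\end{align}
Suppose that this holds for all indices $j<i$.
Then $\sum_t\EE_t[Y_{i,t}^2]<\infty$, because $Y_i^2\leq n\sum_{j<i}D_j^2$ (for $i=1$, we simply have $Y_1=0$).
Since $u_{t+1}^{(i)}=u_t^{(i)}-\eta g_{i,t}$, summing \eqref{eq:step} gives, for every $T$,
\[
|u_T^{(i)}|^2+\eta\delta\sum_{t<T}\EE_t[X_{i,t}^2]\leq|u_0^{(i)}|^2+\frac\eta\delta\sum_{t\geq0}\EE_t[Y_{i,t}^2]<\infty.
\]
This proves the first two claims in \eqref{eq:induction}, and Lemma \ref{lem:split} then gives the third.

The parameters are thus bounded: $K:=2\sup_t\sum_i|u_t^{(i)}|$ is finite.
By \eqref{eq:density}, Lemma \ref{lem:split} and \eqref{eq:induction},
\[
\EE_*\Big[\sum_{t\geq0}\ell_{i,t}^2\Big]\leq e^K\sum_{t\geq0}\EE_t\big[(X_{i,t}+D_{i,t})^2\big]<\infty.
\]
Therefore $\ell_{i,t}\to0$ almost surely under $\PP_{\pi_*}$, which is \eqref{eq:cvg}.
Finally, \eqref{eq:induction} shows that $J_n(\pi_*)-J_n(\pi_t)=\sum_i\EE_t[D_{i,t}]\to0$ and, together with \eqref{eq:grad}, that $g_{i,t}\to0$.
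\end{proof}

\subsection{On the rate of convergence}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rate}}]
Let $F_i(\theta):=\EE_\theta[Z_iZ_i^{\top}]$.
For $v\in\RR^{P_i}$, the number $v^\top F_i(\theta)v$ is the minimum of $\EE_\theta[(v\cdot\Psi_i-f(S_{n-i}))^2]$ over bounded measurable $f$.
Hence \eqref{eq:density} gives, in the sense of quadratic forms,
\[
e^{-K}F_i(\theta_*)\leq F_i(\theta_t)\leq e^KF_i(\theta_*).
\]
So these matrices have a common kernel $N_i$, and there is $c\in(0,1]$, independent of $i$ and $t$, such that $F_i(\theta_t)\geq cI$ on $N_i^\perp$.
If $v\in N_i$, then $v\cdot Z_{i,t}=0$ almost surely, and $v\cdot g_{i,t}=0$ by \eqref{eq:grad}.
The component of $u_t^{(i)}$ in $N_i$ is therefore constant in $t$.
Its component $w_t^{(i)}$ in $N_i^\perp$ satisfies
\[
c\,|w_t^{(i)}|^2\leq\EE_t[X_{i,t}^2]\leq|w_t^{(i)}|^2.
\]
Lemmas \ref{lem:split} and \ref{lem:step} now yield
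\[
|w_{t+1}^{(i)}|^2\leq(1-\eta\delta c)\,|w_t^{(i)}|^2+\frac{\eta ne^{2K}}{\delta}\sum_{j<i}|w_t^{(j)}|^2,
\]
where $0<\eta\delta c\leq1/2$.
Fix $q\in(0,1)$ with $q^2>1-\eta\delta c$.
By induction on $i$, we get $|w_t^{(i)}|^2=O(q^{2t})$.
This proves the claim for the parameters.
The claim for the objective follows from $\EE_t[D_{i,t}]\leq e^K|w_t^{(i)}|$, which is a consequence of Lemma \ref{lem:split}.
\end{proof}

\subsection{The two counterexamples}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
(i) Here $J_n(\pi_\theta)=-\tau\sum_ik(\theta^{(i)}/\tau)$, where $k(x)=x\tanh x-\log\cosh x$ and $k'(x)=x/\cosh^2x$.
Thus $x_t:=\theta_t^{(1)}/\tau$ satisfies $x_{t+1}=\Phi(x_t)$, with
\[
\Phi(x):=x\Big(1-\frac{\eta}{\tau\cosh^2x}\Big),
\]
and $\pi_t\to\pi_*$ requires $x_t\to0$.
If $\eta>2\tau$, then $|\Phi(x)|>|x|$ for all small $x\neq0$, so an orbit can converge to $0$ only by hitting it.
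As $\Phi$ is real-analytic and not constant, each point has at most countably many preimages.
Only countably many orbits therefore hit $0$.

(ii) As $\theta_0\to0$, we have $2/L(\theta_0)\to\tau^2/(2n^2)$, which exceeds $2\tau$ when $\tau>4n^2$.
Choose $\eta$ strictly between these two numbers, and then a small enough $\theta_0$ with $\theta_0^{(1)}$ outside the countable set of (i).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:nonrealizable}}]
Let $r(a)=6a^2+\varepsilon a$ with $\varepsilon\in\{0,1\}$, and put $f(\theta):=J_1(\pi_\theta)$ and $z:=1+2\cosh\theta$.
For $A\sim\pi_\theta$, we have
\[
\EE_\theta[A]=\frac{2\sinh\theta}{z},\qquad
\mathrm{Var}_\theta[A]=\frac{2(\cosh\theta+2)}{z^2},\qquad
\mathrm{Cov}_\theta(A,A^2)=\frac{2\sinh\theta}{z^2},
\]
and hence
\[
f'(\theta)=\mathrm{Cov}_\theta\big(A,\,r(A)-\theta A\big)=\frac{2}{z^2}\big(6\sinh\theta-(\theta-\varepsilon)(\cosh\theta+2)\big).
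\]
Since $\theta f'(\theta)<0$ for $|\theta|\geq7$, the function $f$ attains its maximum.

(i) For $\varepsilon=0$, the function $f$ is even and $f'(\theta)>0$ for small $\theta>0$.
Its maximizers thus come in pairs $\pm\theta\neq0$, which encode distinct policies.

(ii) For $\varepsilon=1$, we have $f'(-2)<0$, because $6\sinh2>21$ and $3(\cosh2+2)<18$.
The function $f''$ is continuous and vanishes at infinity, so $\eta_0:=1/\sup|f''|$ is positive.
For $0<\eta\leq\eta_0$, the map $\theta\mapsto\theta+\eta f'(\theta)$ is non-decreasing and sends $-2$ below $-2$.
It therefore preserves the half-line $(-\infty,-2]$.
On this half-line, since $\theta\mapsto\EE_\theta[A]$ is odd and increasing,
\[
\max f-f(\theta)\geq f(-\theta)-f(\theta)=2\,\EE_{-\theta}[A]\geq\frac{4\sinh2}{1+2\cosh2}>1.\qedhere
\]
\end{proof}

\section{Assumptions}\label{app:assumptions}

\begin{itemize}
\item Bounded rewards make $Q_*^{(i)}$ and $V_*^{(i)}$ bounded. The rewards play no further role after Proposition \ref{prop:gap}.
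\item Realizability enters only through \eqref{eq:ell}. It is required of $\pi_*$ alone, and $\theta_*$ need not be unique.
\item Bounded features give the bounds on $\ell$, $X_i$ and $Z_i$.
\item Finite dimension is used only for the constant $c$ in Corollary \ref{cor:rate}. Theorem \ref{thm:main} holds, with the same proof, for features in a separable Hilbert space.
\item GV also assume that $\cS$ and $\cA$ are closed subsets of $\RR^d$, that the transitions and the features are continuous, that measurable selections exist, and that $a\mapsto v\cdot\psi^{(i)}(a,s)$ is non-constant for every $s$ and every $v\neq0$. None of this is used here. In particular, redundant features and the tabular parametrization are covered.
\end{itemize}

\end{document}
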